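# Sharp Bounds for Following the Whole Central Path of Affine Variational Inequalities with a Monotonicity Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monotone affine variational inequality with $m$ inequality constraints and integer data of size $L$. The path following method of Cao and Ferris takes $O(m^{1/2}L)$ iterations. Its analysis rests on the inequality $\Delta u^T\Delta v\ge0$ between changes of multipliers and changes of slacks. Suppose that $2\Delta u^T\Delta v\ge\eta(\|\Delta u\|_2^2+\|\Delta v\|_2^2)$ for a fixed $\eta\in(0,1)$, and let $\omega=\frac1\pi\arcsin\eta$. For methods that take Newton steps or straight steps within the same neighborhood of the central path, we show that the worst case cost of halving the gap $\ell\ge\log^3m$ times is

$$m^{1/4}\ell+\big(m^{1/2}\min\{\ell,m\}\big)^{1/(1+\omega)}$$

steps, up to a factor $m^\varepsilon$. For these methods, the infimum of the exponents $\beta$ that are possible in a bound $O(m^\beta L)$ is $\max\{\frac14,\frac3{2+2\omega}-1\}$. It equals $1/4$ exactly when $\eta\ge\sin(\pi/5)$. It tends to $1/2$ as $\eta\to0$, so the original exponent cannot be lowered on the class of all monotone problems.

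## 1. Introduction

This paper determines how far the iteration bound of Cao and Ferris [5] can be lowered by taking longer steps. Let $M$ be a positive semi-definite $n\times n$ matrix, not necessarily symmetric. Let $X=\{x\mid Ax\le b,\ Bx=d\}$ be given by $m\ge2$ inequalities and $p$ equations. The problem AVI$(q,M,X)$ asks for $x\in X$ with

$$(Mx+q)^T(y-x)\ge0\quad\text{for all }y\in X .$$

As in [5], we assume that the matrix

$$\begin{pmatrix}0&-B\\B^T&M\\0&-A\end{pmatrix}\tag{1.1}$$

has full column rank. The multipliers $u$ and the slacks $v$ range over the affine set

$$\mathcal T=\{(u,v)\mid v=b-Ax,\ Bx=d,\ Mx+q+A^Tu+B^Ts=0\ \text{ for some }x,s\}.$$

Write $uv$ for the componentwise product and $\mathbf 1$ for the vector of ones, and put

$$\zeta=u^Tv/m,\qquad S^\alpha=\{(u,v)\in\mathcal T\mid u,v>0,\ \|uv-\zeta\mathbf 1\|_2\le\alpha\zeta\}.$$

The Newton step with target $\mu$ is the direction $(\Delta u,\Delta v)$ parallel to $\mathcal T$ that satisfies $v\Delta u+u\Delta v=\mu\mathbf 1-uv$. Following Kojima, Mizuno and Yoshise [10], the method of [5] takes such steps within $S^{1/10}$ until $u^Tv<2^{-4L}$. Here

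$$L=1+\log(m+n+p)^2+\Big\lfloor\sum\log(1+|a|)\Big\rfloor,$$

where $a$ runs over the integer entries of $M,q,A,b,B,d$. No row of $(A\ \ b)$ vanishes when $S^\alpha\neq\emptyset$, so $L\ge m$.

The bound of $O(m^{1/2}L)$ iterations comes from the fact that $\Delta u^T\Delta v\ge0$ for directions parallel to $\mathcal T$ [5, (3.3)]. We say that the problem has *margin* $\eta\in(0,1)$ if all these directions satisfy

$$2\Delta u^T\Delta v\ge\eta\,(\|\Delta u\|_2^2+\|\Delta v\|_2^2).\tag{1.2}$$

For example, suppose that $x^TMx\ge\eta_0\|M\|_2\|x\|_2^2$ with $M\ne0$, and that $A$ maps $\ker B$ onto $\mathbb R^m$ with condition number $k$. Then (1.2) holds with $\eta=\eta_0/k$ after $(A,b)$ is multiplied by a suitable scalar. This scaling does not affect the algorithm.

A *trajectory* is a finite sequence of points of $S^{1/10}$ in which every step is of one of two kinds:

- **(a)** a Newton step with any target $\mu\ge0$ and any step length in $(0,1]$;
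- **(b)** a step in any direction along a segment contained in $S^{1/10}$.

Fix $\eta\in(0,1)$ and $\varepsilon>0$, and define

$$\omega=\frac{\arcsin\eta}{\pi},\qquad \beta=\max\Big\{\frac14,\ \frac{3}{2+2\omega}-1\Big\}.$$

The constants in the following theorems depend on $\eta$ and $\varepsilon$.

**Theorem 1.1.**

*(i) Let a problem have margin $\eta$, and let $\ell\ge1$. From any point of $S^{1/10}$, the algorithm of Section 4 generates a trajectory that divides $\zeta$ by at least $2^\ell$ in*

$$O\Big(m^{1/4}\ell+m^{\varepsilon}\big(m^{1/2}\min\{\ell,m\}\big)^{1/(1+\omega)}\Big)\ \text{ steps.}$$

*(ii) For all large $m$ and all $\ell\ge\log^3m$, there is a problem with $m$ inequalities and margin $\eta$ on which every trajectory from $\zeta\ge1$ to $\zeta\le2^{-\ell}$ has*

$$\Omega\Big(m^{1/4}\ell+m^{-\varepsilon}\big(m^{1/2}\min\{\ell,m\}\big)^{1/(1+\omega)}\Big)\ \text{ steps.}$$

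**Theorem 1.2.**

*(i) Let a problem have integer data and margin $\eta$. From a point of $S^{1/10}$ with $\zeta\le2^{O(L)}$, the algorithm reaches $u^Tv<2^{-4L}$ in $O(m^{\beta+\varepsilon}L)$ steps. If $\eta>\sin(\pi/5)$, it takes $O(m^{1/4}L)$ steps.*

*(ii) For all large $m$, there is a problem with integer data, $m$ inequalities and margin $\eta$ on which every trajectory from $\zeta\ge1$ to $u^Tv<2^{-4L}$ has $\Omega\big((m^{1/4}+m^{\beta-\varepsilon})L\big)$ steps.*

Theorem 1.2(i) cannot be obtained by bounding the cost of one halving and multiplying by $L$. By Theorem 1.1(ii) with $\ell=\log^3m$, such an argument gives at best the exponent $1/(2+2\omega)$, which exceeds both $1/3$ and $\beta$. Our main task is to find how many of the halvings can be expensive.

Sonnevend, Stoer and Zhao [16] introduced the use of a curvature integral to count iterations, and found classes of linear programs with exponents below $1/2$. The closest upper bound that we know is due to Vladu [18]. It gives $O(m^{1/3})$ iterations per halving for quadratic programs over the orthant with a symmetric M-matrix, a different class from ours, by an amortization within each halving. Our term $m^{1/4}\ell$ reflects the linear convergence on degenerate problems studied by Monteiro and Wright [13].

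As for lower bounds, Todd and Ye [17] proved that a constant reduction of the gap can take $\Omega(m^{1/3})$ iterations, even in wide neighborhoods. Redundant Klee–Minty cubes force nearly $m^{1/2}$ iterations [6], and this persists per unit of $\ell$ over a range of accuracies [15]. Allamigeon et al. [1] force exponentially many iterations with exponentially long data. These results do not give the product of $m^{1/2-\varepsilon}$ and the input size $L$, which follows from Theorem 1.2(ii) with $\eta$ small.

The proof has four steps.

**Step 1:** Write the central path as the fixed point of a contraction (Section 2).

**Step 2:** Bound the largest excursions of its components over the whole run, and deduce that they seldom move fast (Section 3).

**Step 3:** Convert this estimate into an iteration count (Section 4).

**Step 4:** Show that a problem built from two Cauchy matrices attains the count (Section 5).

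Appendix A constructs that problem, and Appendix B encodes it with short integer data. The encoding relies on the free variables and equations that the formulation of [5] permits. Appendix C proves two inequalities used in Section 3.

Our notation is as follows. Functions of vectors act componentwise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ has base 2. We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on the fixed parameters $\eta,\sigma,\delta$, and $f\asymp g$ if also $g\lesssim f$. For a function on $\mathbb R$ we set

$$[f]_\nu^2=\frac1{2\pi}\int|\xi|^{2\nu}|\hat f(\xi)|^2\,d\xi .$$

Then $[f]_{1+\sigma}=[f']_\sigma$. For $0<\sigma<1$, the number $[f]_\sigma^2$ is a constant multiple of

$$\iint\frac{|f(t)-f(t')|^2}{|t-t'|^{1+2\sigma}}\,dt\,dt'.\tag{1.3}$$

## 2. Transformation to a Fixed Point Problem

We use Minty's variables [12], $z=u-v$ and $w=u+v$. By [5, Lemma 3.2] with $D_1=D_2=I$, every $w\in\mathbb R^m$ comes from exactly one point of $\mathcal T$. Hence $\mathcal T$ is described by an equation $z=Cw+c$, and (1.2) says that

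$$\|C\|\le\gamma:=\sqrt{\frac{1-\eta}{1+\eta}}<1 .$$

The conditions $u,v>0$, $uv=\mu\mathbf 1$ are equivalent to $w=\sqrt{z^2+r^2}$ with $r=2\sqrt\mu$. The central point is therefore the unique solution of

$$z=C\sqrt{z^2+r^2}+c .\tag{2.1}$$

It depends smoothly on $r>0$ by the implicit function theorem. Let $z^*$ be the solution for $r=0$. Put $r=e^{-t}$ and

$$Y(t)=e^t(z-z^*),\qquad G(t)=e^t(w-|z^*|).$$

Then

$$Y=CG,\qquad G=\sqrt{(Y+z^*e^t)^2+1}-|z^*|e^t,\qquad |G_i|\le|Y_i|+1.\tag{2.2}$$

For any positive pair define $h=\frac12\ln(u/v)$. On the central path,

$$u=\tfrac12e^{h-t},\qquad v=\tfrac12e^{-h-t},\qquad e^{\pm h}=(G\pm Y)+(|z^*|\pm z^*)e^t.\tag{2.3}$$

Primes denote derivatives in $t$.

**Lemma 2.1.** *Let $\Lambda=2\sqrt m/(1-\gamma)$. Then $\|Y\|\le\Lambda/2$, $\|Y'\|\le\Lambda$ and $\|h'\|\le\sqrt m$ for all $t$. The set of $t$ with $\|h'\|_\infty>3$ has measure at most $2m\ln\Lambda$.*

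*Proof.* By (2.2), $\|Y\|\le\gamma(\|Y\|+\sqrt m)$. Differentiating (2.1) gives the same inequality for $dz/dr$, and $Y'=Y-dz/dr$. This proves the first two bounds. The third follows from $0\le u'^Tv'=\mu(m-\|h'\|^2)$.

Put $a=z^*e^t$. Outside a set of measure $2m\ln\Lambda$, no $|a_i|$ lies in $[1/\Lambda,\Lambda]$. Consider such a $t$. Since $\sinh h=Y+a$, we have

$$Y'=C\big((\tanh h)Y'+f\big),\qquad f=a\tanh h-|a| .$$

If $|a_i|<1/\Lambda$, then $|f_i|\le2/\Lambda$. If $|a_i|>\Lambda$, then $\sinh h_i$ has the sign of $a_i$ and modulus at least $|a_i|/2$. In that case $|f_i|\le|a_i|/(2\sinh^2h_i)\le2/\Lambda$ as well. Thus $\|f\|\le1-\gamma$ and $\|Y'\|\le1$. It follows that $|h_i'|=|Y_i'+a_i|/\cosh h_i\le3$. □

We also need a standard proximity estimate.

**Lemma 2.2.** *Let $(u,v)\in S^\alpha$ with $\alpha\le\frac12$, and let $(\bar u,\bar v)$ be the central point with $\mu=\zeta$. Then $\|h-\bar h\|\le1$. If $\alpha=\frac1{10}$, then $\|\ln(u/\bar u)\|$ and $\|\ln(v/\bar v)\|$ are at most $0.11$.*

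*Proof.* Put $\xi=uv/\zeta$ and $g=h-\bar h$, so that $u=\bar u\sqrt\xi e^g$ and $v=\bar v\sqrt\xi e^{-g}$. The inequality $(u-\bar u)^T(v-\bar v)\ge0$ gives

$$\sum_i\sqrt{\xi_i}\,g_i^2\le\sum_i2\sqrt{\xi_i}\,(\cosh g_i-1)\le\sum_i(\sqrt{\xi_i}-1)^2 .$$

Hence $\|g\|\le\alpha(1-\alpha)^{-1/4}/(1+\sqrt{1-\alpha})\le1$. For $\alpha=\frac1{10}$ this gives $\|g\|\le0.053$, while $\frac12\|\ln\xi\|\le0.056$. □

## 3. Regularity of the Central Path

Fix $0<\sigma<\omega$ and put

$$K=\sqrt{\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}} .$$

Since $\sin\pi\sigma<\eta$, we have $\gamma K<1$. We shall use two norms in which the nonlinearity in (2.2) costs a factor $K$, so that the factor $\gamma$ absorbs it. This way of gaining regularity is in the spirit of Meyers [11]. The following lemma is proved in Appendix C.

**Lemma 3.1.**

*(i) Let $f$ be a real step function with bounded support, and let $t_0\in\mathbb R$. Let $g=|f|$ on $(-\infty,t_0)$, and let $g=f$ on $[t_0,\infty)$ or $g=-f$ on $[t_0,\infty)$. Then $[g]_\sigma\le K[f]_\sigma$.*

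*(ii) Every real $f\in C_c^\infty(\mathbb R)$ satisfies $[\,|f|\,]_{1+\sigma}\le K[f]_{1+\sigma}$.*

For $a\in\mathbb R$ and a function $y$, define $(N_ay)(t)=|y(t)+ae^t|-|a|e^t$. The identity $\sqrt{x^2+1}=\frac12\int_0^\pi|x\cos\phi+\sin\phi|\,d\phi$ gives

$$G_i=\frac12\int_0^\pi N_{z_i^*\cos\phi}\,(Y_i\cos\phi+\sin\phi)\,d\phi .\tag{3.1}$$

Note that $\frac12\int_0^\pi|\cos\phi|\,d\phi=\frac12\int_0^\pi\sin\phi\,d\phi=1$.

The first estimate links different halvings. Lemma 2.1 alone would bound its left side only by $O(mk)$.

**Lemma 3.2.** *Let $t_1<\dots<t_k$ have gaps of at least $\Delta:=1+\ln\Lambda$. Then*

$$\sum_{i=1}^m\max_jY_i(t_j)^2\lesssim m\,k^{1-2\sigma}.$$

*Proof.* For a function $y$, let $y^\sharp$ be the step function equal to $y(t_j)$ on $[j-1,j)$ and to zero outside $[0,k)$. We claim that if $|y|\le\Lambda$, then for every $a$,

$$[(N_ay)^\sharp]_\sigma\le K[y^\sharp]_\sigma+O(1).\tag{3.2}$$

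There are three kinds of sample points.

- If $|a|e^{t_j}\le1$, then $N_ay$ differs from $|y|$ at $t_j$ by at most $2|a|e^{t_j}$. These errors sum to at most 4.
- If $|a|e^{t_j}\ge\Lambda$, then $N_ay=\operatorname{sign}(a)\,y$ at $t_j$.
- At most one point remains. There $N_ay$ lies between $\operatorname{sign}(a)\,y$ and $|y|$.

Up to an error of norm $O(1)$, the function $(N_ay)^\sharp$ is therefore a convex combination of two functions obtained from $y^\sharp$ as in Lemma 3.1(i). This proves (3.2).

By scaling, $[1^\sharp]_\sigma\asymp k^{1/2-\sigma}$. Since $|Y_i|+1\le\Lambda$, formulas (3.1) and (3.2) give

$$[G_i^\sharp]_\sigma\le K[Y_i^\sharp]_\sigma+O(k^{1/2-\sigma}).$$

On the other hand, $Y^\sharp=CG^\sharp$ implies $\sum_i[Y_i^\sharp]_\sigma^2\le\gamma^2\sum_i[G_i^\sharp]_\sigma^2$. Since $\gamma K<1$, we obtain $\sum_i[Y_i^\sharp]_\sigma^2\lesssim mk^{1-2\sigma}$.

Finally, $Y_i(t_j)$ is the integral of $Y_i^\sharp$ against the indicator of a unit interval. That indicator has finite norm $[\cdot]_{-\sigma}$, because $2\sigma<1$. Hence $|Y_i(t_j)|\lesssim[Y_i^\sharp]_\sigma$ for every $j$. □

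Now let $I$ be a closed interval of length $\ell\ge1$, and put $J=\min\{\ell,m\}$. Let $I_1$ and $I_2$ consist of the points within distance 1 and 2 of $I$. Choose a smooth function $0\le\chi\le1$ that equals 1 on $I_1$, vanishes outside $I_2$, and has first and second derivatives bounded by an absolute constant. Put $R_i=1+\max_{I_2}|Y_i|$.

**Lemma 3.3.** *We have*

$$\sum_i\big([\chi Y_i]_{1+\sigma}^2+[\chi G_i]_{1+\sigma}^2+R_i^2\big)\lesssim mJ^{1-2\sigma}\log m .$$

*Proof.* We first show that if $y$ is smooth and $|y|\le R$ on $I_2$, then for every $a$,

$$[\chi N_ay]_{1+\sigma}\le K[\chi y]_{1+\sigma}+O(R).\tag{3.3}$$

For $a=0$ this is Lemma 3.1(ii). Since $N_ay=N_{-a}(-y)$, it remains to treat $a>0$. Fix a smooth nondecreasing function $\Psi$ that equals $e^t$ for $t\le0$ and equals 2 for $t\ge1$. Put $\psi(t)=R\,\Psi(t+\ln(a/R))$.

At each $t$, either $\psi=ae^t$ or both numbers are at least $R$. Consequently

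$$\chi N_ay=|\chi y+\chi\psi|-\chi\psi .$$

Moreover, $[\chi\psi]_{1+\sigma}^2\le\int\big((\chi\psi)'^2+(\chi\psi)''^2\big)\lesssim R^2$, uniformly in $a$ and $\ell$. Lemma 3.1(ii) now gives (3.3).

Likewise $[\chi]_{1+\sigma}\lesssim1$. Thus (3.1) and (3.3) give $[\chi G_i]_{1+\sigma}\le K[\chi Y_i]_{1+\sigma}+O(R_i)$. Using $\chi Y=C(\chi G)$ and $\gamma K<1$, we find

$$E:=\sum_i\big([\chi Y_i]_{1+\sigma}^2+[\chi G_i]_{1+\sigma}^2\big)\lesssim\sum_iR_i^2 .\tag{3.4}$$

It remains to bound the right side. On each of the two unit intervals that form $I_2\setminus I_1$, Lemma 2.1 gives

$$\sum_i\max Y_i^2\lesssim\int(\|Y\|^2+\|Y'\|^2)\lesssim m .$$

On $I_1$ we use the inequality

$$f(t)^2\lesssim\vartheta\,[f]_{1+\sigma}^2+\vartheta^{-1}\int_{t-1/2}^{t+1/2}f^2,\qquad0<\vartheta\le\tfrac12 .\tag{3.5}$$

To verify it, compare $f(t)$ with its mean over $[t-\vartheta,t+\vartheta]$. The square of the mean is bounded by the second term. By Fourier inversion and Cauchy–Schwarz, the square of the difference is at most a constant times

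$$[f]_{1+\sigma}^2\int\min\{1,\vartheta^4\xi^4\}\,|\xi|^{-2-2\sigma}d\xi\lesssim\vartheta\,[f]_{1+\sigma}^2 .$$

Let $Q_i$ be the unit interval centered at a maximizer of $|Y_i|$ on $I_1$. For $t\in[0,\Delta)$, the progression $t+\Delta\mathbb Z$ has at most one point in each $Q_i$. It has at most $\min\{m,\ell+4\}\le5J$ points in their union. Apply Lemma 3.2 to these points and integrate over $t$. The result is

$$\sum_i\int_{Q_i}Y_i^2\lesssim\Delta\,mJ^{1-2\sigma}.$$

Applying (3.5) to each $\chi Y_i$, we obtain

$$\sum_iR_i^2\lesssim m+\vartheta E+\vartheta^{-1}mJ^{1-2\sigma}\log m .$$

For a small constant $\vartheta$, the term $\vartheta E$ is absorbed by means of (3.4). □

We measure the fast motion of the path by

$$\Phi(t)=\Big(\sum_{i:\ |h_i'(t)|\ge8}h_i'(t)^4\Big)^{1/4},$$

so that $\|h'\|_4\le8m^{1/4}+\Phi$.

**Theorem 3.4.** *For every interval $I$ of length $\ell\ge1$,*

$$\int_I\Phi\lesssim\big(m^{1/2}\min\{\ell,m\}\big)^{1/(1+\sigma)}\log m .$$

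*Proof.* Fix $i$, and let $U$ be either $e^{h_i}$ or $e^{-h_i}$. By (2.3), $U=F+ae^t$, where $a\ge0$, $F=G_i\pm Y_i$, and $|F|\le2R_i$ on $I_2$. For $t\in I$ define

$$g_1(t)^2=\int_{-1/4}^{1/4}\frac{|F'(t+\tau)-F'(t)|^2}{|\tau|^{1+2\sigma}}\,d\tau,\qquad 
g_2(t)=\begin{cases}ae^t&\text{if }ae^t\le4R_i,\\0&\text{otherwise.}\end{cases}$$

By (1.3), $\int_I(g_1^2+g_2^2)\lesssim[\chi F]_{1+\sigma}^2+R_i^2$. Also $ae^t\le2U+g_2$, because $ae^t>2U$ forces $ae^t<2|F|$. Taylor's formula and Cauchy–Schwarz therefore give, for $|\tau|\le\frac14$,

$$0<U(t+\tau)\le U(t)+\tau U'(t)+\tfrac18U(t)+(g_1+g_2)|\tau|^{1+\sigma}.$$

Suppose that $|h_i'(t)|\ge8$. Choose the sign for which $U(t)\ge1$, and take $\tau=-2U(t)/U'(t)$. Then $|\tau|=2/|h_i'|\le\frac14$, and the last inequality yields $(g_1+g_2)|\tau|^{1+\sigma}\ge\frac78$. Thus $|h_i'|^{2+2\sigma}\lesssim g_1^2+g_2^2$.

Sum over $i$ and both signs. Since $2+2\sigma<4$, Lemma 3.3 gives

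$$\int_I\Phi^{2+2\sigma}\lesssim mJ^{1-2\sigma}\log m .$$

By Lemma 2.1, the subset of $I$ on which $\Phi\ne0$ has measure $O(J\log m)$. Hölder's inequality now bounds $\int_I\Phi$ by a constant times

$$(mJ^{1-2\sigma})^{\frac1{2+2\sigma}}\,J^{\frac{1+2\sigma}{2+2\sigma}}\log m=(m^{1/2}J)^{\frac1{1+\sigma}}\log m .\qquad\square$$

## 4. The Path Following Algorithm

We change only the choice of the target in [5], using a discrete version of the largest step rule (see [8]). A starting point in $S^{1/10}$ is given.

**Step 1:** If $\zeta$ is as small as required, stop.

**Step 2:** Find the largest $\theta\in\{\frac14,\frac18,\frac1{16},\dots\}$ for which the full Newton step with target $\mu=(1-\theta)\zeta$ ends in $S^{1/10}$.

**Step 3:** Take this step and return to Step 1.

The Newton step is affine in $\mu$, so each iteration needs only one factorization. Write $t(\mu)=-\frac12\ln(4\mu)$.

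**Lemma 4.1.** *Let $(u,v)\in S^{1/10}$ and $0<\theta\le\frac14$. Suppose that*

$$\int_{t(\zeta)}^{t(\zeta)+\theta}\big(\|h'\|_4+m^{1/4}\big)\,dt\le\frac1{25}.$$

*Then the full Newton step with target $\mu=(1-\theta)\zeta$ ends in $S^{1/10}$.*

*Proof.* Let $(u+f,v+g)$ be the central point for $\mu$. Define the scaling vectors $D_u=\sqrt{v/(u\zeta)}$ and $D_v=\sqrt{u/(v\zeta)}$.

Since $t(\mu)\le t(\zeta)+\theta$, formula (2.3) and Lemma 2.2 show that $\ln(1+f/u)$ and $\ln(1+g/v)$ have 4-norm at most $0.15$. Hence

$$\|D_uf\|_4,\ \|D_vg\|_4\le\sqrt{1.1}\,(e^{0.15}-1)\le0.2 .$$

Subtracting the equation $(u+f)(v+g)=\mu\mathbf 1$ from the Newton equation gives

$$D_u(\Delta u-f)+D_v(\Delta v-g)=\frac{(D_uf)(D_vg)}{\sqrt{uv/\zeta}} .$$

The two vectors on the left have a nonnegative inner product. Each therefore has Euclidean norm at most $0.04/\sqrt{0.9}<0.05$. Thus $\|D_u\Delta u\|_4$ and $\|D_v\Delta v\|_4$ are at most $\frac14$.

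It follows that the new point is positive and that $\|\Delta u\,\Delta v\|\le\zeta/16\le\mu/10$. Its vector of products is $\mu\mathbf 1+\Delta u\,\Delta v$, whose mean is at least $\mu$. So the new point lies in $S^{1/10}$. □

*Proof of Theorem 1.1(i).* Since $\|h'\|_4\le\sqrt m$, Lemma 4.1 applies whenever $\theta\le1/(50\sqrt m)$. The value $\theta_k$ chosen in iteration $k$ is therefore at least $1/(100\sqrt m)$.

The Newton equation gives $\Delta u_i\Delta v_i\le(\mu-u_iv_i)^2/(4u_iv_i)$. Consequently

$$\frac{\zeta_{k+1}}{\zeta_k}\le1-\theta_k+\frac{\theta_k^2+0.01/m}{3.6}\le1-\frac{\theta_k}2 .$$

With $t_k=t(\zeta_k)$, this implies $t_{k+1}-t_k\ge\theta_k/4$. Until termination we have $t_k\in[t_0,t_0+\ell]$. Hence there are $O(m^{1/4}\ell)$ iterations with $\theta_k\ge m^{-1/4}/1000$.

In any other iteration the value $2\theta_k$ was rejected. Lemma 4.1 then shows that

$$\int_{t_k}^{t_k+2\theta_k}\Phi\ge\frac1{25}-18m^{1/4}\theta_k\ge\frac1{50}.$$

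For each of the $O(\log m)$ possible values of $\theta_k$, a point lies in at most nine of these intervals. The number of such iterations is thus $O\big(\log m\int_{t_0}^{t_0+\ell+1}\Phi\big)$. Apply Theorem 3.4 with $\sigma$ close enough to $\omega$. □

*Proof of Theorem 1.2(i).* Take $\ell=O(L)$. The number of steps is $O(m^{1/4}L+m^{3/(2+2\omega)+\varepsilon})$, and $L\ge m$. If $\eta>\sin(\pi/5)$, then $3/(2+2\omega)<5/4$, and the first term dominates when $\varepsilon$ is small. □

## 5. The Lower Bound

Margins, neighborhoods and trajectories are unaffected by exchanging $u$ and $v$. With this exchange, a monotone relation $v=Wu+q$ is the set $\mathcal T$ of AVI$(q,W,\mathbb R^m_+)$. Fix $0<\delta<\frac12-\omega$, so that $\cos\pi\delta>\eta$. Appendix A proves the following.

**Proposition 5.1.** *For large $m$ and $\ell\ge\log^3m$, there is a relation $v=Wu+q$ on $\mathbb R^m$ with $q\ge0$, margin $\eta$, and the following properties.*

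*(P1) At least $\lfloor m/4\rfloor$ of its equations are $v_i=u_i$, and at least $m/4$ are $v_i=u_i+m$.*

*(P2) There is a set $\mathcal M\subset(2^{-\ell},\frac15)$ with*

$$|\mathcal M|\ge\big(m^{1/2}\min\{\ell,m\}\big)^{1/(3/2-\delta)}\big/(\log m)^{O(1)}$$

*such that, whenever two distinct members are within a factor 2 of each other, some $h_i$ is at least $3$ at one of the two central points and at most $-3$ at the other.*

**Lemma 5.2.** *Let a problem with margin $\eta$ satisfy (P1) and (P2), with $m$ large, and let $\ell'\ge\ell$. Every trajectory from $\zeta\ge1$ to $\zeta\le2^{-\ell'}$ has $\Omega(m^{1/4}\ell')$ steps, and has at least $|\mathcal M|$ steps.*

*Proof.* We first shorten the trajectory. Consider the last step that starts with $\zeta>1$, if there is one. If it is of kind (b), start the trajectory at a point of that segment where $\zeta=1$. If it is of kind (a), start at its endpoint. In the latter case a component with $v_i=u_i$ is at most halved by the step, so the endpoint has $\zeta\ge0.9/4.4>\frac15$. We may thus assume that $\zeta\le1$ at all points of the trajectory and that $\zeta\ge\frac15$ at the first one.

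Consider a step from $(u,v)$ to $(u^+,v^+)$. Put $\bar\zeta=\max\{\zeta,\zeta^+\}$ and $g=(u^+-u)(v^+-v)$, and let $\bar g\ge0$ be the mean of $g$. At the fraction $\lambda$ of the step, the vector of products is

$$(1-\lambda)\,uv+\lambda\,u^+v^+-\lambda(1-\lambda)\,g .\tag{5.1}$$

We claim that

$$\|g-\bar g\mathbf 1\|\le0.8\,\bar\zeta .\tag{5.2}$$

For kind (b), this follows from (5.1) at $\lambda=\frac12$, since the midpoint lies in $S^{1/10}$ and its mean product is at most $\bar\zeta$. For kind (a) with step length $\lambda_0$, it follows from $u^+v^+=(1-\lambda_0)uv+\lambda_0\mu\mathbf 1+g$.

On the components with $v_i=u_i+m$ we have $0\le g_i\le(1.1\bar\zeta/m)^2$. So (5.2) gives $\bar g=O(\bar\zeta/\sqrt m)$. By averaging, one of the components with $v_i=u_i$ satisfies all of

$$g_i=O(\bar\zeta/\sqrt m),\qquad u_i^2=\zeta\,(1+O(m^{-1/2})),\qquad(u_i^+)^2=\zeta^+(1+O(m^{-1/2})).$$

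As $g_i=(u_i^+-u_i)^2$, we conclude that $\zeta^+/\zeta=1+O(m^{-1/4})$. This proves the first assertion.

By (5.1) and (5.2), the whole segment lies in $S^{1/2}$, and the mean product along it is $(1+o(1))\bar\zeta$. Moreover, for every $i$,

$$2\sqrt{u_iv_iu_i^+v_i^+}\,\cosh(h_i^+-h_i)=u_iv_i+u_i^+v_i^+-g_i\le3\bar\zeta ,$$

which gives $|h_i^+-h_i|\le2$. The ratio $u_i/v_i$ is monotone along a segment, so $h_i$ varies by at most 2 on it.

For each $\mu\in\mathcal M$, some point on the polygon through the trajectory has $\zeta=\mu$. By Lemma 2.2, its vector $h$ is within distance 1 of that of the central point. By (P2), no two of these points lie on the same segment. □

*Proof of Theorems 1.1(ii) and 1.2(ii).* Take $\delta$ close enough to $\frac12-\omega$. Proposition 5.1 and Lemma 5.2 give Theorem 1.1(ii).

For $\ell=m$, Appendix B provides a problem with margin $\eta$, properties (P1) and (P2), and integer data of size $L\le m(\log m)^{O(1)}$. Lemma 5.2 with $\ell'=4L$ then gives Theorem 1.2(ii). □

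## 6. Conclusion

For trajectories in $S^{1/10}$, the exponent $1/2$ in the bound $O(m^{1/2}L)$ is the best possible on monotone problems with integer data. A fixed margin $\eta$ lowers the infimum of the possible exponents to $\beta$. This reaches $1/4$ at $\eta=\sin(\pi/5)$ and goes no lower.

These statements concern the path following phase, from a given point of the neighborhood. The lower bounds do not cover wide neighborhoods or other algorithms. In particular, a problem with a fixed margin can also be solved by iterating the contraction (2.1) with $r=0$.

## Appendix A. Constructing a Slow Problem

We use the Cauchy matrices

$$H=H_N=\Big(\frac{\sin\pi\delta}{\pi\,(j-i+\delta)}\Big)_{i,j=1}^N .$$

They are the classical Toeplitz matrices of a symbol with one jump (see [3]).

**Lemma A.1.**

*(i) $\|H\|\le1$ and $x^THx\ge\cos(\pi\delta)\|x\|^2$.*

*(ii) For $1\le k\le N$, there is $y\ge0$ supported on $\{1,\dots,k\}$ with $\sum y_i=1$ and $y_k\le k^{-\delta}$, such that $(y^TH)_j=0$ for $j<k$ and $(y^TH)_j\le1$ for $j\ge k$.*

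*(iii) For $1\le k<N$, put $\vartheta_k=k(1-\delta)+\delta+\frac14\in(1,N)$. There are $u^\circ,v^\circ\ge0$ with $u^\circ v^\circ=0$ and $v_i^\circ=(Hu^\circ)_i+i-\vartheta_k$. The components of $z^\circ=u^\circ-v^\circ$ are positive for $i\le k$ and negative for $i>k$, and $\sum_i(z_i^\circ)^{-2}\lesssim k^{-2\delta}$.*

*Proof.* (i) The entries are the Fourier coefficients of $e^{\mathrm i\delta(\phi-\pi)}$ on $(0,2\pi)$. This function has modulus 1 and real part at least $\cos\pi\delta$.

(ii) Define $y$ by the partial fraction expansion

$$\frac{\prod_{j<k}(x-j)}{\prod_{i\le k}(x-i+\delta)}=\sum_{i\le k}\frac{y_i}{x-i+\delta}.$$

The zeros and poles interlace, so $y_i>0$. The behavior at infinity gives $\sum y_i=1$, and the last residue is $y_k=\prod_{l<k}(1-\delta/l)\le k^{-\delta}$. Setting $x=j<k$ gives $(y^TH)_j=0$. The last bound holds because all entries of $H$ are at most 1.

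(iii) Expand

$$F(x)=\big(x-k-\tfrac14\big)\prod_{j\le k}\frac{x-j+\delta}{x-j}=x+\delta-\vartheta_k-\sum_{j\le k}\frac{a_j}{x-j}.$$

Put $u_j^\circ=\pi a_j/\sin\pi\delta$ for $j\le k$, $u_j^\circ=0$ for $j>k$, and $v_i^\circ=F(i-\delta)$. The required equations hold, and $v_i^\circ=0$ for $i\le k$. For $j\le k<i$ we have

$$a_j=\delta\big(k+\tfrac14-j\big)\prod_{l=1}^{j-1}\Big(1+\frac\delta l\Big)\prod_{l=1}^{k-j}\Big(1-\frac\delta l\Big),\qquad 
v_i^\circ=\big(i-k-\delta-\tfrac14\big)\prod_{l=i-k}^{i-1}\Big(1-\frac\delta l\Big)^{-1}.$$

These numbers are positive. Since $\prod_{l\le j}(1\pm\delta/l)\asymp(j+1)^{\pm\delta}$, we get

$$|z_i^\circ|\asymp(|i-k|+1)^{1-\delta}\,i^\delta .$$

As $\delta<\frac12$, the indices $i\ge k/2$ contribute $O(k^{-2\delta})$ to the sum. The others contribute $O(k^{-1})$. □

**Lemma A.2.** *Let $\|W\|\le2$ and $x^TWx\ge\frac\eta2\|x\|^2$ for all $x$. If two positive pairs satisfy $uv=\tilde u\tilde v=\mu\mathbf 1$, then*

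$$\|u-\tilde u\|+\|v-\tilde v\|\lesssim\|(v-Wu)-(\tilde v-W\tilde u)\| .$$

*Proof.* Call the vector on the right $f$, so that $v-\tilde v=W(u-\tilde u)+f$. Every product $(u_i-\tilde u_i)(v_i-\tilde v_i)$ is nonpositive. Hence $\frac\eta2\|u-\tilde u\|^2\le\|f\|\,\|u-\tilde u\|$, and both bounds follow. □

In the construction, one Cauchy block emits about $J$ large pulses, at widely separated values of $\mu$ and in different components. The pulses are collected into a single number. Each of them drives a sign change through a second Cauchy block of order $N$, which yields about $JN$ sign changes in all.

**Parameters.** Put

$$\kappa=\frac1{\lceil\log m\rceil},\qquad J=\lfloor\kappa^2\min\{\ell,m\}\rfloor,\qquad\tau=\kappa\sqrt{m/J},\qquad P=\frac\tau2\Big(\frac J2\Big)^\delta .$$

For large $m$ we have $J\ge1$, $\tau\ge1$ and $\kappa m^\delta/4\le P\le\sqrt m$. Let $c_j=m^{4(j-J-1)}$ and $D=\lceil1/\delta\rceil+1$. Let $n_1$ be the largest power of 2 not exceeding $m^\delta$. Finally, put

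$$Q=\tfrac14\kappa^{D+2}P,\qquad N=\big\lfloor(\kappa Q)^{1/(3/2-\delta)}\big\rfloor,\qquad\lambda=QN^{-3/2}.$$

Then $N\to\infty$ with $m$, while $N\le\sqrt m$ and $\lambda N^\delta\ge1/\kappa$.

**The equations.** A *unit with input* $\xi$ is a new scalar pair with equation $v=u-\xi$, where $\xi$ is an affine function of earlier $u$-variables. Its *value* is its $u$-variable. On the central path this value is

$$\varrho(\xi)=\tfrac12\big(\xi+\sqrt{\xi^2+4\mu}\big).$$

The function $\varrho$ is increasing and 1-Lipschitz. It satisfies $\varrho(0)=\sqrt\mu$, $\varrho(\xi)\ge\xi$, and $\varrho(\xi)\le\mu/|\xi|$ for $\xi<0$.

*Block 1* consists of $\lfloor m/4\rfloor$ units with input 0. Let $\bar u$ be the mean of their values. On the central path, $\bar u=\sqrt\mu$.

*Block 2* consists of $J$ pairs with $v=H_Ju+(c_1,\dots,c_J)^T-\tau\bar u\mathbf 1$.

*Block 3* has two units for each $j\le J$, with inputs $\kappa(c_j/2-v_j)$ and $-\kappa v_j$. Here $v_j$ stands for the right side in Block 2. Let $p_j$ be the first value minus the second.

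*Block 4* applies the following operation $D$ times, starting with the vector $(p_j)$. Pad the current vector with zeros and cut it into groups of length $n_1$. For each group $x$, put $\xi=\kappa Ox$, where $O$ is the orthogonal Sylvester–Hadamard matrix with entries $\pm n_1^{-1/2}$. Create units with inputs $\xi_l$, $-\xi_l$ and $0$ for each $l$. Replace the group by the linear combination of their values that on the central path equals

$$n_1^{-1/2}\sum_l\big(\varrho(\xi_l)+\varrho(-\xi_l)-2\varrho(0)\big)=n_1^{-1/2}\sum_l\Big(\sqrt{\xi_l^2+4\mu}-2\sqrt\mu\Big).\tag{A.1}$$

Since $n_1^D\ge m$, the final vector is a single number, which we call $o$.

*Block 5* consists of $N$ pairs with $v_i=(H_Nu)_i+\lambda i\,\bar u-\kappa\,o/\sqrt N$.

*Block 6* consists of all remaining pairs, with $v_i=u_i+m$.

*Proof of Proposition 5.1.* Blocks 2 to 5 use $O(J+n_1+N)$ pairs, a vanishing fraction of $m$. So (P1) holds. The constant terms are $0$, $m$, $c_j$, $\kappa c_j/2$ and $\kappa c_j$, so $q\ge0$.

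*The margin.* The matrix $W$ is block lower triangular with a bounded number of blocks. Its diagonal blocks are identity matrices and Cauchy matrices. The two explicit terms in $\bar u$ have norms $O(\tau\sqrt{J/m})$ and $O(Q/\sqrt m)$, both of which are $O(\kappa)$. Every other off-diagonal term is $\kappa$ times a map of bounded norm. By Lemma A.1(i),

$$\|W\|\le1+O(\kappa),\qquad x^TWx\ge(\cos\pi\delta-O(\kappa))\|x\|^2.\tag{A.2}$$

Since $\cos\pi\delta>\eta$, condition (1.2) holds for large $m$. The rest of the proof takes place on the central path.

*The pulses.* In Block 2, the equation $u^Tv=J\mu$ gives $\eta\|u\|^2\le J\mu+\kappa\sqrt{m\mu}\,\|u\|$. Hence $\|u\|\lesssim\sqrt{m\mu}$, and $|v_j-c_j|\le m\sqrt\mu$ for all $j$. We always have $0\le p_j\le c_j$. If $c_j\ge m^2\sqrt\mu$, then $v_j\ge3c_j/4$, and so

$$u_j\le2\sqrt\mu/m^2,\qquad p_j\le\varrho(-\kappa c_j/4)\le\sqrt\mu/m .\tag{A.3}$$

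In particular, $p_j\le\sqrt\mu/m$ unless $1/m<c_j/\sqrt\mu<m^2$.

For each integer $k\in[J/2,J]$, define

$$\mu_k=(c_k/P)^2,\qquad\mu_k'=\mu_k/m^4 .$$

At $\mu_k'$ no index $j$ is exceptional, so the vector $(p_j)$ has norm at most $\sqrt\mu$. At $\mu_k$ only $j=k$ is exceptional, and the other components together have norm at most $\sqrt\mu$.

To estimate $p_k$ at $\mu_k$, multiply the equations of Block 2 by the vector $y$ of Lemma A.1(ii). This gives

$$0\le y^Tv\le\sum_{j\ge k}u_j+k^{-\delta}c_k+c_{k-1}-\tau\sqrt\mu .$$

Here $k^{-\delta}c_k\le\tau\sqrt\mu/2$ and $c_{k-1}\le\sqrt\mu/m$. By (A.3), $\sum_{j>k}u_j\le2\sqrt\mu/m$. Thus $u_k\ge\sqrt\mu/4$ and $v_k\le4\sqrt\mu$. It follows that

$$p_k\ge\kappa(c_k/2-v_k)-\sqrt\mu\ge\kappa P\sqrt\mu/3 .$$

*Collecting the pulses.* By (A.1), each round of Block 4 is a 1-Lipschitz map that sends zero to zero. It sends a vector with only one nonzero entry $x$ to a vector with only one nonzero entry, namely

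$$\sqrt{\kappa^2x^2+4n_1\mu}-2\sqrt{n_1\mu}\ \ge\ \kappa|x|-2\sqrt{n_1\mu}.$$

Therefore $|o|\le\sqrt\mu$ at $\mu_k'$. At $\mu_k$, since $\sqrt{n_1}\le m^{\delta/2}$, we have

$$o\ge\big(\kappa^{D+1}P/3-2D\sqrt{n_1}-1\big)\sqrt\mu\ge Q\sqrt\mu/\kappa .$$

*The sign changes.* Block 5 reads

$$v_i=(H_Nu)_i+\lambda\sqrt\mu\,\big(i-\vartheta(\mu)\big),\qquad\vartheta(\mu)=\frac{\kappa\,o}{\lambda\sqrt{N\mu}} .$$

The estimates for $o$ give $\vartheta(\mu_k')\le1$ and $\vartheta(\mu_k)\ge N$. By continuity, for each integer $l\in[N/2,N-1]$ there is $\mu_{kl}\in(\mu_k',\mu_k)$ with $\vartheta(\mu_{kl})=\vartheta_l$.

At $\mu=\mu_{kl}$, take the pair of Lemma A.1(iii) for the index $l$ and multiply it by $\lambda\sqrt\mu$. It then satisfies the equations of Block 5. Add the same vector $f>0$ to both of its members, chosen to make all products equal to $\mu$. Then $f_i\le\sqrt\mu/(\lambda|z_i^\circ|)$, and so

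$$\|f\|\lesssim\frac{\sqrt\mu}{\lambda N^\delta}\le\kappa\sqrt\mu .$$

By Lemma A.2, the central value of $z$ in Block 5 is within $O(\kappa\sqrt\mu)$ of $\lambda\sqrt\mu\,z^\circ$. Since $\lambda|z_i^\circ|\gtrsim\lambda N^\delta\ge1/\kappa$, we obtain

$$z_i\gtrsim\sqrt\mu/\kappa\quad(i\le l),\qquad-z_i\gtrsim\sqrt\mu/\kappa\quad(i>l).\tag{A.4}$$

Now $z=2\sqrt\mu\sinh h$. For large $m$ this gives $h_i\ge3$ for $i\le l$ and $h_i\le-3$ for $i>l$.

Let $\mathcal M$ consist of all the $\mu_{kl}$. They lie in $[m^{-8J-5},m^{-8}]\subset(2^{-\ell},\frac15)$. Values with different $k$ differ by a factor of at least $m^4$. Values with the same $k$ and different $l$ have different sign patterns. Finally, up to powers of $\log m$,

$$|\mathcal M|\asymp JN\quad\text{equals}\quad J\big(m^{1/2}J^{\delta-1/2}\big)^{1/(3/2-\delta)}=(m^{1/2}J)^{1/(3/2-\delta)} .$$

This proves (P2). □

## Appendix B. Encoding the Problem with Integer Data

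Take $\ell=m$ in Appendix A. The matrix $W$ is dense and the numbers $c_j$ are long. We generate both by short equations in free variables.

**A circuit for $W$.** The map $y\mapsto Wy$ is composed of a bounded number of stages, consisting of scalings, sums, Toeplitz products and Hadamard transforms. Use binary trees for the sums, and the fast Fourier and Hadamard transforms for the products. This computes $Wy$ with $O(m\log m)$ real gates of the form $x_g=ax_i+a'x_j$. The depth is $O(\log m)$, and the constants have modulus $m^{O(1)}$.

Round the constants to multiples of $2^{-\lceil\log^3m\rceil}$, keeping the rows in (P1) exact. The circuit amplifies errors by at most $m^{O(\log m)}$. So for large $m$ the rounded circuit computes a matrix $\tilde W$ with $\|\tilde W-W\|\le1/m$.

The relation $v=\tilde Wu+q$ satisfies (P1) and (A.2), and hence has margin $\eta$. On its central path, $q\ge0$ gives $\frac\eta2\|u\|^2\le u^Tv=m\mu$. By Lemma A.2, the central points for $W$ and $\tilde W$ differ by $O(\sqrt{\mu/m})$. Thus (A.4) and (P2) remain true.

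**The polyhedron.** Let $x$ consist of $y\in\mathbb R^m$, variables $c_1,\dots,c_{J+1}$, and one variable for each gate. Impose the equations $c_{J+1}=1$ and $m^4c_j=c_{j+1}$, and the equations of the gates. Include $m$ final gates that add $q_i$, which is a short rational multiple of some $c_j$, to $(\tilde Wy)_i$.

Clearing denominators gives an integer system $Bx=d$ with $O(m\log m)$ rows. Each row has at most three nonzero coefficients, of $O(\log^3m)$ bits each. The system is triangular and nonsingular in the variables other than $y$.

Let $E_0x=y$, and let $E_1x$ be the vector of final gates. Set

$$X=\{x\mid-E_0x\le0,\ Bx=d\}.$$

On $Bx=d$ we have $E_1x=\tilde Wy+q$. For arbitrary $x$, solving the triangular system gives

$$E_1x=\tilde Wy+\Gamma Bx,\qquad\|\Gamma\|\le m^{O(\log m)} .$$

The bound on $\Gamma$ holds because the equations for the $c_j$ contract errors and the circuit has depth $O(\log m)$.

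**The mapping.** Choose an integer $\rho$ with $\|\Gamma\|^2/\eta\le\rho\le m^{O(\log m)}$, and put

$$M=E_0^TE_1+\rho B^TB .$$

This matrix is positive semi-definite, since

$$x^TMx\ge\tfrac\eta2\|y\|^2-\|\Gamma\|\,\|y\|\,\|Bx\|+\rho\|Bx\|^2\ge0 .$$

The matrix (1.1) has full column rank, because $B$ has full row rank and the equations $E_0x=0$, $Bx=0$ force $x=0$.

In AVI$(0,M,X)$ the slack vector is $y$. A vector $u$ is a corresponding multiplier exactly when $E_0^T(E_1x-u)$ is orthogonal to $\ker B$. Since $E_0$ maps $\ker B$ onto $\mathbb R^m$, this means $u=\tilde Wy+q$. So $\mathcal T$ is the required relation, with $u$ and $v$ exchanged.

The data have $O(m\log m)$ nonzero entries of $O(\log^3m)$ bits each. Hence $L=O(m\log^4m)$.

## Appendix C. An Analytic Property of the Absolute Value

That $f\mapsto|f|$ is bounded in Sobolev spaces of order less than $3/2$ is due to Bourdaud and Meyer [4]. We need the explicit constant of Lemma 3.1.

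Let $\nu\in\{\sigma,1+\sigma\}$ with $0<\sigma<\frac12$, and let $\langle\cdot,\cdot\rangle_\nu$ be the inner product belonging to $[\cdot]_\nu$. For smooth real functions with disjoint compact supports, [14, Theorem 2] in dimension one states that

$$\langle f,g\rangle_\nu=-\frac{\Gamma(2\nu+1)\sin\pi\nu}{\pi}\iint\frac{f(x)g(y)}{|x-y|^{1+2\nu}}\,dx\,dy .\tag{C.1}$$

For a point $x$ of an open interval, let $l(x)$ and $r(x)$ be its distances to the left and right endpoints. One of them may be infinite. The next lemma is a form of the fractional Hardy inequality (see [2, 9]). We include a proof that covers the orders needed here.

**Lemma C.1.** *If $f$ is smooth and compactly supported in an open interval or half-line, then*

$$[f]_\nu^2\ge\frac{\Gamma(\nu+\frac12)^2}{\pi}\int f^2\Big(\frac1l+\frac1r\Big)^{2\nu}.$$

*Proof.* First take the half-line $(0,\infty)$. Let $g$ be the Riemann–Liouville derivative of $f$ of order $\nu$. It is supported in $(0,\infty)$, its $L^2$ norm is $[f]_\nu$, and

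$$x^{-\nu}f(x)=\frac1{\Gamma(\nu)}\int_0^1(1-t)^{\nu-1}g(xt)\,dt .$$

By Minkowski's inequality, the $L^2$ norm of the left side is at most

$$\frac{[f]_\nu}{\Gamma(\nu)}\int_0^1(1-t)^{\nu-1}t^{-1/2}dt=\frac{\sqrt\pi\,[f]_\nu}{\Gamma(\nu+\frac12)} .$$

By scaling, it remains to treat $(0,1)$. Put $\tilde f(x)=x^{2\nu-1}f(1/x)$, a function supported in $(1,\infty)$. We claim that $[\tilde f]_\nu=[f]_\nu$. For $-\frac12<\nu<0$, both squares are given by the Riesz kernel $|x-y|^{-1-2\nu}$, and the substitution $(x,y)\mapsto(1/x,1/y)$ shows that they agree. Written as bilinear Fourier integrals, both are analytic in $\nu$ for $\operatorname{Re}\nu>-\frac12$. This proves the claim.

Now apply the half-line case to $\tilde f$, and use

$$\int\tilde f^2\,(x-1)^{-2\nu}dx=\int f^2\,\big(x(1-x)\big)^{-2\nu}dx .\qquad\square$$

**Lemma C.2.** *Let $f_1,\dots,f_k$ be real, compactly supported functions in $H^\nu(\mathbb R)$, supported in the closures of disjoint open intervals. If $\nu=\sigma$, assume that the intervals are two complementary half-lines. Then, for every choice of signs,*

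$$(1-\sin\pi\sigma)\sum_j[f_j]_\nu^2\le\Big[\sum_j\pm f_j\Big]_\nu^2\le(1+\sin\pi\sigma)\sum_j[f_j]_\nu^2 .$$

*Proof.* By dilation and mollification, we may assume that each $f_j$ is smooth and supported inside its interval. Put $f=\sum f_j$ and $a=\nu-\frac12$. For $x<y$ in different intervals,

$$2|f(x)f(y)|\le f(x)^2\Big(\frac{l(y)}{r(x)}\Big)^a+f(y)^2\Big(\frac{r(x)}{l(y)}\Big)^a .$$

Fix $x$, and let $t$ be the distance from $y$ to the right endpoint of the interval containing $x$. Then $l(y)^a\le t^a$. Indeed, if $\nu=1+\sigma$, then $a>0$ and $l(y)\le t$, and if $\nu=\sigma$, then $l(y)=t$. Furthermore,

$$\int_0^\infty\Big(\frac tr\Big)^a(t+r)^{-1-2\nu}dt=\frac{\Gamma(\nu+\frac12)^2}{\Gamma(2\nu+1)}\,r^{-2\nu}.$$

The second term is treated symmetrically. From (C.1) we obtain

$$\sum_{i\ne j}|\langle f_i,f_j\rangle_\nu|\le\sin(\pi\sigma)\,\frac{\Gamma(\nu+\frac12)^2}{\pi}\int f^2\,\big(l^{-2\nu}+r^{-2\nu}\big).$$

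We have $l^{-2\nu}+r^{-2\nu}\le(1/l+1/r)^{2\nu}$, because either $2\nu>1$ or one of the two terms is zero. By Lemma C.1, the right side above is at most $\sin(\pi\sigma)\sum_j[f_j]_\nu^2$. □

*Proof of Lemma 3.1.* (i) Split $f=f_1+f_2$ at $t_0$. Step functions with bounded support belong to $H^\sigma$, and $[\,|f_1|\,]_\sigma\le[f_1]_\sigma$ by (1.3). Apply the upper bound of Lemma C.2 to $|f_1|\pm f_2$ and the lower bound to $f_1+f_2$.

(ii) Choose a smooth function $\chi_0$ that equals 1 on the support of $f$, is positive on a bounded open interval, and vanishes outside that interval. Let $a\ne0$ be a regular value of $f$. Then $f_a=f-a\chi_0$ has finitely many zeros in the interval.

Cut $f_a$ at these zeros. Each piece has constant sign and Fourier transform $O(\xi^{-2})$, so it lies in $H^{1+\sigma}$. Both $f_a$ and $|f_a|$ are signed sums of the pieces. Lemma C.2 therefore gives $[\,|f_a|\,]_{1+\sigma}\le K[f_a]_{1+\sigma}$.

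By Sard's theorem we may let $a\to0$ through regular values. Fatou's lemma, applied to the Fourier transforms, completes the proof. □
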